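\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calF}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\med}{med}

\begin{document}
\title{The chi-square law is the exact worst case\\
  for Wishart eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We prove that for $\ell<n$ the $\ell$-th eigenvalue of a Wishart
  matrix with $n$ degrees of freedom is, in relative terms and at all
  quantiles, at least as concentrated as $\chi^2_{n-\ell+1}$. This holds
  in every dimension and for every covariance, and it cannot be
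  improved. We also find the exact worst case for the largest
  eigenvalue when the top population eigenvalue is repeated, and for
  all eigenvalues of the ratio of two Wishart matrices. The proofs use
  a maximum principle in the covariance parameter.
\end{abstract}

\section{Main result}
Draw $\xi_1,\dots,\xi_n$ independently from $\mathcal{N}_d(0,C)$ and put
$S=\sum_k\xi_k\xi_k^\top$, so that $S\sim\calW_d(n,C)$. For $d=1$, the
relative fluctuations of $S$ are those of $\chi^2_n$, whatever $C$ is.
For general $d$, Gittens and Tropp \cite{GT} and Zhu \cite{Zhu} bounded
the tails of each eigenvalue. Zhu's bound agrees at $d=1$ with the
chi-square bound of Laurent and Massart \cite{LM}, but it weakens as the
dimension, the effective rank and the condition number grow. We show that
none of these can increase the relative fluctuations beyond those of a
chi-square variable. The result is a comparison of whole distributions,
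of isoperimetric type.

\medskip
\noindent\textbf{Notation:} Eigenvalues are ordered as
$\lambda_1\geq\lambda_2\geq\cdots$, and covariance matrices are positive
definite. The quantile function of a random variable $X$ is $q_X$, and
$\med X=q_X(1/2)$. For positive $X$ and $Y$, the \emph{star order}
$X\leq_*Y$ means that
\[
  \frac{q_X(p')}{q_X(p)}\leq\frac{q_Y(p')}{q_Y(p)}
  \quad\text{for all $0<p<p'<1$.}
\]

\begin{thm}\label{thm:main}
  Let $S\sim\calW_d(n,C)$, and let $B\succeq0$ be any fixed matrix. For
  $1\leq\ell\leq\min(d,n-1)$,
  \begin{equation}\label{eq:main}
    \lambda_\ell(B+S)\leq_*\chi^2_{n-\ell+1}.
  \end{equation}
\end{thm}

The main case is $B=0$. The dimension may exceed $n$, and there is no
assumption on the spectrum of $C$ or on its gaps.

\begin{cor}\label{cor:tail}
  In Theorem~\ref{thm:main}, write $X=\lambda_\ell(B+S)$, $m=n-\ell+1$
  and $Y\sim\chi^2_m$. Then $\E\varphi(X/\E X)\leq\E\varphi(Y/m)$ for
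  every convex $\varphi$. In particular $\Var X\leq\frac2m(\E X)^2$, and
  for $\theta\geq0$,
  \begin{align}
    \Pr\left\{X\geq\left(1+2\sqrt{\theta/m}+2\theta/m\right)\E X\right\}
    &\leq e^{-\theta},\label{eq:up}\\
    \Pr\left\{X\leq\left(1-2\sqrt{\theta/m}\right)\E X\right\}
    &\leq e^{-\theta}.\label{eq:low}
  \end{align}
  Moreover, for $t>1$ and independent copies $X'$ and $Y'$,
  \begin{align}
    \Pr\{X\geq t\med X\}&\leq\Pr\{Y\geq t\med Y\},\label{eq:med1}\\
    \Pr\{tX\leq\med X\}&\leq\Pr\{tY\leq\med Y\},\label{eq:med2}\\
    \Pr\{X/X'\geq t\}&\leq\Pr\{Y/Y'\geq t\}.\label{eq:ftest}
  \end{align}
\end{cor}

\begin{remark}\label{rem:sharp}
  Eq.~\eqref{eq:main} is optimal for each $n$, $d$ and $\ell$. Give $C$
  the eigenvalue $t$ with multiplicity $\ell-1$, the eigenvalue $1$
  once, and the eigenvalue $1/t$ otherwise. Then $\lambda_\ell(S)$
  converges in law to $\chi^2_{n-\ell+1}$ as $t\to\infty$, by
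  Lemma~\ref{lem:h}(iii) below. The restriction $\ell<n$ cannot be
  dropped: we show at the end that Eq.~\eqref{eq:main} fails for
  $n=d=\ell=2$.
\end{remark}

\begin{remark}
  Eqs.~\eqref{eq:med1} and \eqref{eq:med2} give a confidence interval for
  $\med\lambda_\ell(S)$ from a chi-square table, with no knowledge of
  $C$. By Eq.~\eqref{eq:ftest}, one can test whether two samples of size
  $n$ have the same covariance by referring the ratio of their $\ell$-th
  eigenvalues to the $F_{m,m}$ table. The size of this test, as a
  supremum over the unknown covariance, is exactly the nominal one in
  every dimension.
\end{remark}

\begin{remark}
  The bounds of \cite{GT,Zhu} are centered at $\lambda_\ell(C)$, so they
  also contain the bias. The bias does depend on the spectrum, and it can
  be bounded separately. With
  $\rho_\ell=\sum_{i\geq\ell}\lambda_i(C)/\lambda_\ell(C)$, interlacing,
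  Gordon's inequalities \cite{Gordon} and the Gaussian Poincar\'e
  inequality give the standard estimate
  \[
    (\sqrt n-\sqrt\ell)^2\leq\E\lambda_\ell(S)/\lambda_\ell(C)
    \leq(\sqrt n+\sqrt{\rho_\ell})^2+1 .
  \]
  The error matrix of \cite{Zhu} is covered by the choice
  $B=n(\lambda_1(C)I-C)$, for which
  $X/n=\lambda_1(C)+\lambda_\ell(\frac1nS-C)$.
\end{remark}

The method also detects fluctuations of smaller order than $n^{-1/2}$.

\begin{thm}\label{thm:white}
  Let $S\sim\calW_d(n,C)$ and $W_k\sim\calW_k(n,I)$. If $\lambda_1(C)$
  has multiplicity at least $k$, then $\lambda_1(S)\leq_*\lambda_1(W_k)$.
\end{thm}

For $k\leq n$, Ledoux and Rider \cite{LR} proved that
$\Var\lambda_1(W_k)=O(nk^{-1/3})$. By Lemma~\ref{lem:star} below, the
relative variance of $\lambda_1(S)$ is therefore $O(n^{-1}k^{-1/3})$.
This is the Tracy--Widom rate, and it holds whatever the other
eigenvalues of $C$ are.

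Our last result concerns the roots used to compare two covariance
matrices. Here the worst case is an $F$ distribution.

\begin{thm}\label{thm:F}
  Let $S\sim\calW_d(n,C)$ and $S'\sim\calW_d(n',C')$ be independent, with
  $n,n'>d$. For $1\leq\ell\leq d$,
  \[
    \lambda_\ell(SS'^{-1})\leq_*\chi^2_{n-\ell+1}\big/\chi^2_{n'-d+\ell},
  \]
  where the two chi-square variables are independent.
\end{thm}

The right sides in Theorems~\ref{thm:white} and~\ref{thm:F} are again
limits of the left sides as the population eigenvalues separate, so both
theorems are optimal.

\begin{remark}
  Koltchinskii and Lounici \cite{KL} removed the dimension from bounds on
  the norm of $\frac1nS-C$. The relative eigenvalue bounds of Jirak and
  Wahl \cite{JW} and of Barzilai and Shamir \cite{BS} involve eigengaps or
  a dimension parameter. Variance bounds for single eigenvalues are known
  for $C=I$ \cite{Dallaporta}. Local laws \cite{KY,MM} reach fine scales
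  up to factors $n^\epsilon$, under regularity assumptions on the
  spectrum. None of these works identifies an extremal law. The closest
  exact result that we know is the S-inequality of Lata{\l}a and
  Oleszkiewicz \cite{LO}. It says that the squared norm of a centered
  Gaussian vector is $\leq_*\chi^2_1$, for any norm. This gives
  $\lambda_1(S)\leq_*\chi^2_1$, which does not improve with $n$. It does
  not apply to $\ell>1$, where the relevant sets are not convex.
\end{remark}

\section{Proof}
We regard the distribution function of $\lambda_\ell$ as a function of
the parameters, and use that it solves $d$ differential equations. For
the largest eigenvalue these are a form of Muirhead's equations for
hypergeometric functions of matrix argument \cite{Muirhead}; see also
\cite{HNTT}. We then compare its gradient with that of a one-dimensional
solution. This idea comes from Modica's gradient bound \cite{Modica} and
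from the proof of Gaussian isoperimetry by Bakry and Ledoux \cite{BL}.

Let $Y$ have distribution function $F$ and a smooth positive density $f$
on $(0,\infty)$, with $yf(y)\to0$ at both ends. Define the \emph{profile}
$J$ of $Y$ by $J(F(y))=yf(y)$ and $J(0)=J(1)=0$. Differentiating twice,
\begin{equation}\label{eq:gamma}
  -2(JJ'')(F(y))=\gamma(y):=-2\Bigl(y\frac{d}{dy}\Bigr)^2\log(yf(y)).
\end{equation}
For $Y\sim\chi^2_m$ we have $\gamma(y)=y$. The first lemma collects
standard facts on the star order; see \cite{SS}.

\begin{lem}\label{lem:star}
  Let $X>0$ have distribution function $H$. Suppose that, outside a
  finite set, $H$ is smooth and $xH'(x)\geq J(H(x))$. Then $X\leq_*Y$, and
  $X$ has the law of $\psi(Y)$, where $\psi(y)$ is nondecreasing and
  $\psi(y)/y$ is nonincreasing. If $\E Y<\infty$, then
  $\E\varphi(X/\E X)\leq\E\varphi(Y/\E Y)$ for every convex $\varphi$.
\end{lem}
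\begin{proof}
  The function $y(x)=F^{-1}(H(x))\in[0,\infty]$ is nondecreasing. Where
  it is positive and finite, it satisfies $xy'\geq y$ outside a finite
  set. Hence $y(x)/x$ is nondecreasing. Let $p<p'$, $x=q_X(p)$ and
  $t=q_Y(p')/q_Y(p)$. Then $y(tx)\geq ty(x)\geq q_Y(p')$, so
  $q_X(p')\leq tx$. Thus $X\leq_*Y$, and $\psi=q_X\circ F$ has the stated
  properties. They imply that $\psi$ is continuous.

  For the last claim, take $X=\psi(Y)$ and scale so that $\E X=\E Y=1$.
  Then $\psi(y_0)=y_0$ for some $y_0>0$, and $X$ lies between $y_0$ and
  $Y$. So
  $\varphi(Y)-\varphi(X)\geq\varphi'(X)(Y-X)\geq\varphi'(y_0)(Y-X)$, where
  $\varphi'$ is the right derivative. The last expression has mean zero.
\end{proof}

Fix $1\leq\ell\leq\min(n,d)$. Let $W=GG^\top$, where $G$ is a $d\times n$
standard Gaussian matrix. For symmetric $A$, define
\[
  h(A)=\Pr\{W-A\text{ has fewer than $\ell$ positive eigenvalues}\}.
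\]
This function is orthogonally invariant and nondecreasing in $A$. Write
$h(a)=h(\diag(a))$ for $a$ in $\Omega=(\R\setminus\{0\})^d$, and put
\[
  D_i=a_i\frac{\partial}{\partial a_i},\qquad
  D=\sum_{i:a_i>0}D_i,\qquad u_i=D_ih .
\]
We write $h_{n,d,\ell}$ when the parameters vary. It equals $0$ for
$\ell\leq0$ and $1$ for $\ell>d$.

\begin{lem}\label{lem:h}
  \begin{enumerate}
  \item[(i)] The function $h$ is smooth on invertible matrices. Each
    derivative of $g\mapsto h(gAg^\top)$ at $g=I$ is bounded uniformly in
    $A$. In particular, $D^2h$ is bounded on $\Omega$.
  \item[(ii)] If $a_i<0$, then $u_i\leq0$. If $a_i>0$, then $u_i\geq0$,
    and the inequality is strict when $h(a)>0$.
  \item[(iii)] Let a sequence in $\Omega$, with constant signs, converge
    in $[-\infty,\infty]^d$. Suppose that $z$ coordinates tend to $0$,
    that $s$ tend to $-\infty$, and that the finite nonzero limits form
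    the vector $b\in\R^{d'}$. Put $h^*=h_{n-z,d',\ell-z-s}$. Then
    $h\to h^*(b)$ and $Dh\to Dh^*(b)$.
  \end{enumerate}
\end{lem}
\begin{proof}
  (i) By Sylvester's law of inertia, $h(gAg^\top)$ is the probability that
  $g^{-1}G$ lies in a set that depends only on $A$. Derivatives in $g$
  fall on the Gaussian density of $g^{-1}G$, which gives smoothness in $g$
  and the uniform bounds. If $A$ is invertible, the map
  $g\mapsto gAg^\top$ is a submersion, so $h$ is smooth near $A$.

  (ii) The weak inequalities follow from monotonicity. Suppose that
  $a_i>0$ and $h(a)>0$. Then fewer than $\ell$ coordinates are negative.
  Choose a set $T$ of $\ell-1$ indices that contains the negative ones and
  omits $i$. Let $G_0$ have orthogonal rows $g_j$, with $|g_i|^2=a_i$,
  $|g_j|^2>a_j$ for $j\in T$, and $g_j=0$ otherwise. At $(G_0,a)$, the
  eigenvalue $\lambda_\ell(GG^\top-\diag(a))$ is zero and simple. Its
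  derivatives in $a_i$ and in $|g_i|$ are nonzero. By the implicit
  function theorem, increasing $a_i$ by a small $\epsilon$ adds to the
  event a set of Gaussian measure at least $c\epsilon$, with $c>0$.

  (iii) If $z\geq\ell$, then almost surely some $\ell\times\ell$ principal
  block of $W-\diag(a)$ is eventually positive definite, so $h\to0$.
  Suppose that $z<\ell$. Divide the $j$-th row and column by
  $|a_j|^{1/2}$ whenever $|a_j|\to\infty$. The matrix converges to the
  direct sum of a diagonal matrix of signs, $s$ of them positive, and a
  principal block of $W$ minus $\diag(0,b)$. In the second summand, the
  $z\times z$ corner is positive definite. Its Schur complement is
  $W^*-\diag(b)$, where $W^*\sim\calW_{d'}(n-z,I)$. The limit is almost
  surely invertible, so the inertia converges and $h\to h^*(b)$.

  The same convergence holds after multiplying the positive coordinates
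  by $e^t$. By (i), these functions of $t$ have uniformly bounded second
  derivatives. Hence their first derivatives at $t=0$ converge too.
\end{proof}

Next we derive the differential equations. Define
\begin{equation}\label{eq:L}
  L_i=2D_i^2+(a_i-n)D_i+\sum_{j\neq i}\frac{a_i}{a_i-a_j}(D_i-D_j).
\end{equation}
If $\Psi$ is smooth and symmetric on $\Omega$, the $j$-th term of the sum
in $L_i\Psi$ extends continuously to $a_i=a_j$, with the value
$\frac12(D_i-D_j)^2\Psi$. It follows that
\begin{equation}\label{eq:min}
  L_i\Psi\geq0\quad\text{for every $i$, at any local minimum of $\Psi$.}
\end{equation}

\begin{lem}\label{lem:pde}
  For every $i$, we have $L_ih=0$ on $\Omega$.
\end{lem}
\begin{proof}
  Let $\nabla$ be the gradient on symmetric matrices, with entries
  $\nabla_{ij}=\frac12(1+\delta_{ij})\partial/\partial A_{ij}$. Let $\mu$
  be the law of $W$, and let $\omega(M)$ be the indicator that $M$ has
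  fewer than $\ell$ negative eigenvalues. Then $h=\omega*\mu$. We compute
  with tempered distributions, which is allowed because $\mu$ has all
  moments.

  Differentiating $\omega(gMg^\top)=\omega(M)$ at $g=I$ gives
  $M\nabla\omega=0$. Write $A=(A-W)+W$ inside the convolution. We find
  that the matrix $U=A\nabla h$ has entries
  \[
    U_{jl}=\sum_k(\nabla_{kl}\omega)*(W_{jk}\mu).
  \]
  Differentiating $\E e^{-\tr\Theta W}=\det(I+2\Theta)^{-n/2}$ gives
  \[
    (I+2\Theta)\,\E[We^{-\tr\Theta W}]=n\,\E[e^{-\tr\Theta W}]\,I .
  \]
  By uniqueness of Laplace transforms,
  $\sum_j(\delta_{ij}+2\nabla_{ij})(W_{jk}\mu)=n\delta_{ik}\mu$. Hence
  $\sum_j(\delta_{ij}+2\nabla_{ij})U_{jl}=n\nabla_{il}h$. Multiply by $A$
  on the left and take a diagonal entry:
  \begin{equation}\label{eq:matrix}
    \sum_j\bigl(A_{ij}+2(A\nabla)_{ij}\bigr)U_{ji}=nU_{ii}.
  \end{equation}
  This holds pointwise on invertible matrices, where $h$ is smooth.

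  We have $U(OAO^\top)=OU(A)O^\top$ for orthogonal $O$. So at
  $A=\diag(a)$ with distinct entries, first-order perturbation of the
  eigenvectors gives
  \begin{equation}\label{eq:equiv}
    U=\diag(u_i),\qquad a_i\nabla_{ii}U_{ii}=D_iu_i,\qquad
    2\nabla_{ij}U_{ji}=\frac{u_i-u_j}{a_i-a_j}\quad(j\neq i).
  \end{equation}
  Substituting in Eq.~\eqref{eq:matrix} gives $L_ih=0$. Equal entries
  follow by continuity.
\end{proof}

\begin{lem}\label{lem:key}
  Let $J$ be the profile of $Y$, and put $\Psi=Dh-J(h)$. Consider a point
  where $0<h<1$, and let $y=F^{-1}(h)$. If $a_i>0$ and $L_i\Psi\geq0$ at
  this point, then
  \begin{equation}\label{eq:key}
    a_iJ(h)\leq\gamma(y)u_i .
  \end{equation}
\end{lem}
\begin{proof}
  Apply $D$ to $L_ih=0$. The coefficient $a_i/(a_i-a_j)$ is annihilated by
  $D$ when $a_j>0$. Therefore
  \[
    L_i(Dh)=-a_iu_i-\sum_{j:a_j<0}\frac{a_i|a_j|}{(a_i-a_j)^2}(u_i-u_j)
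    \leq-a_iu_i ,
  \]
  by Lemma~\ref{lem:h}(ii). The chain rule and Eq.~\eqref{eq:gamma} give
  \[
    L_i(J(h))=2J''(h)u_i^2=-\gamma(y)u_i^2/J(h).
  \]
  Both relations extend to equal entries by continuity. Hence
  $0\leq L_i\Psi\leq u_i(\gamma(y)u_i/J(h)-a_i)$. Since $u_i>0$, this
  proves Eq.~\eqref{eq:key}.
\end{proof}

To use Eq.~\eqref{eq:key} we need an upper bound on $y$. This is where
the condition $\ell<n$ enters. Write $a_i^+=\max(a_i,0)$.

\begin{lem}\label{lem:trace}
  If $\ell<n$, then $h(a)\leq\Pr\{\chi^2_{n-\ell+1}\leq\sum_ia_i^+\}$.
\end{lem}
\begin{proof}
  The leading $\ell\times\ell$ block $W_\ell$ of $W$ has density
  proportional to $\det(M)^{(n-\ell-1)/2}e^{-\tr M/2}$ on $M\succ0$, which
  is log-concave. Marginals of log-concave functions are log-concave
  \cite{Prekopa}, so $A\mapsto\Pr\{W_\ell\succ A\}$ is log-concave. Put
  $t=\sum_{i\leq\ell}a_i^+$. The matrix
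  $A_+=\diag(a_1^+,\dots,a_\ell^+)$ is a convex combination of the
  matrices $te_ie_i^\top$. By interlacing, log-concavity and symmetry,
  \[
    1-h(a)\geq\Pr\{W_\ell\succ A_+\}\geq\Pr\{W_\ell\succ te_1e_1^\top\}
    =\Pr\{1/(W_\ell^{-1})_{11}>t\}.
  \]
  Finally, $1/(W_\ell^{-1})_{11}\sim\chi^2_{n-\ell+1}$.
\end{proof}

These lemmas combine to give the central inequality.

\begin{thm}\label{thm:grad}
  Let $J$ be the profile of $\chi^2_m$, where $2\leq m\leq n-\ell+1$. Then
  $Dh\geq J(h)$ on $\Omega$.
\end{thm}
\begin{proof}
  Fix $m$ and use induction on $d$, for all admissible $n$ and $\ell$ at
  once. The claim is trivial when $\ell\leq0$ or $\ell>d$, and this covers
  $d=0$.

  The function $\Psi=Dh-J(h)$ is bounded below by $-\max J$. Suppose that
  its infimum is negative. Take a minimizing sequence with constant signs
  that converges in $[-\infty,\infty]^d$. If the limit is outside
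  $\Omega$, then Lemma~\ref{lem:h}(iii) applies with $d'<d$ and
  \[
    (n-z)-(\ell-z-s)+1\geq m .
  \]
  By induction $\lim\Psi\geq0$, which is impossible. So the infimum is
  attained at some $a\in\Omega$.

  At this point $J(h)>Dh\geq0$, so $0<h<1$. By Eq.~\eqref{eq:min} and
  Lemma~\ref{lem:key}, we have $a_iJ(h)\leq yu_i$ for \emph{every} $i$
  with $a_i>0$. Lemma~\ref{lem:trace} gives $y\leq\sum_ia_i^+$, because
  $m\leq n-\ell+1$. Summing over $i$,
  \[
    yJ(h)\leq J(h)\sum_ia_i^+\leq y\,Dh .
  \]
  As $y>0$, this contradicts $\Psi(a)<0$.
\end{proof}

We can now deduce the results of Section~1.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  By Sylvester's law, the distribution function of $\lambda_\ell(B+S)$ is
  $H(x)=h(A_x)$, where $A_x=C^{-1/2}(xI-B)C^{-1/2}$. Let $x>0$ not be an
  eigenvalue of $B$, and work in an orthonormal basis where
  $A_x=\diag(a)$. Then $\nabla h(A_x)$ is diagonal with nonnegative
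  entries. Since $xC^{-1}\succeq A_x$ and $xC^{-1}\succeq0$, we have
  $(xC^{-1})_{ii}\geq a_i^+$. By Theorem~\ref{thm:grad} with
  $m=n-\ell+1$,
  \[
    xH'(x)=\tr\bigl(xC^{-1}\nabla h(A_x)\bigr)\geq Dh(a)\geq J(H(x)).
  \]
  Lemma~\ref{lem:star} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tail}]
  The convex comparison is part of Lemma~\ref{lem:star}. It bounds the
  variance and the moment generating function of $Z=X/\E X-1$ by those of
  $Y/m-1$. Thus
  \[
    \log\E e^{uZ}\leq\frac{u^2/m}{1-2u/m}\quad(0\leq u<m/2),\qquad
    \log\E e^{-uZ}\leq\frac{u^2}{m}\quad(u\geq0).
  \]
  Optimizing Markov's inequality, as in \cite{LM,Zhu}, gives
  Eqs.~\eqref{eq:up} and \eqref{eq:low}. For all $y,y'>0$, the ratio
  $\psi(y)/\psi(y')$ lies between $1$ and $y/y'$. Since
  $\med X=\psi(\med Y)$, this gives
  Eqs.~\eqref{eq:med1}--\eqref{eq:ftest}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:white}]
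  Take $\ell=1$ and $Y=\lambda_1(W_k)$, with profile $J$. The ratio
  $\tr(W_k)/Y$ lies in $[1,k]$ and is independent of
  $\tr(W_k)\sim\chi^2_{nk}$. Hence
  $yf(y)=y^{nk/2}\int e^{-y\tau/2}\,d\nu(\tau)$ for a finite measure $\nu$
  on $[1,k]$. Taking moments under the probability measure proportional to
  $e^{-y\tau/2}d\nu$,
  \[
    \gamma(y)=y\,\E\tau-\tfrac12y^2\Var\tau\leq ky .
  \]
  The distribution function of $\lambda_1(S)$ is $h(xC^{-1})$. By
  Lemma~\ref{lem:star}, it suffices to show that $\Psi=Dh-J(h)$ is
  nonnegative on
  \[
    \Omega_k=\{a:0<a_1=\dots=a_k\leq a_j\text{ for all $j$}\}.
  \]
  We use induction on $d\geq k$. For $d=k$ we have $\Psi=0$ on
  $\Omega_k$.

  Let $d>k$, and suppose that the infimum is negative. Along a minimizing
  sequence $h$ stays away from $0$ and $1$, so $a_1$ stays away from $0$
  and $\infty$. By Lemma~\ref{lem:h}(iii) and induction, the other
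  coordinates stay bounded. So the infimum is attained at some
  $a\in\Omega_k$, and we may assume that $a_d$ is its largest coordinate.

  We check that $L_d\Psi\geq0$ there, working in the coordinates
  $\log a_i$. Each block of equal coordinates can be moved jointly in both
  directions within $\Omega_k$. By symmetry, all first derivatives of
  $\Psi$ therefore vanish. Since $a_d$ can be increased,
  $D_d^2\Psi\geq0$. It remains to see that $(D_d-D_j)^2\Psi\geq0$ when
  $a_j=a_d$. If $a_d>a_1$, the direction $e_d-e_j$ stays in $\Omega_k$. If
  $a_d=a_1$, the Hessian has the form
  $\alpha I+\beta\mathbf1\mathbf1^\top$. The direction $e_d-\mathbf1/d$
  stays in $\Omega_k$, so $\alpha\geq0$, and $(D_d-D_j)^2\Psi=2\alpha$.

  Lemma~\ref{lem:key} now gives $J(h)\leq ky\,u_d/a_d$. We have
  $y\leq a_1$, because $h(a)\leq\Pr\{W_k\preceq a_1I\}$. The set
  $\{(G,A):GG^\top\preceq A\}$ is convex, so $h$ is log-concave
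  \cite{Prekopa}. As $h$ is symmetric and $a_1\leq a_d$, it follows that
  $u_d/a_d\leq u_1/a_1$. Hence $J(h)\leq ku_1\leq Dh$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:F}]
  Put $m=n-\ell+1$, $m'=n'-d+\ell$ and $Y=\chi^2_m/\chi^2_{m'}$, with
  profile $J$. Here $yf(y)$ is proportional to
  $y^{m/2}(1+y)^{-(m+m')/2}$, so
  \[
    \gamma(y)=(m+m')\eta(1-\eta),\qquad\eta=y/(1+y).
  \]
  For $A\succ0$, write $\tilde\varphi(A)=\E\varphi(M)$ with
  $M\sim\calW_d(n',A)$. The distribution function of
  $\lambda_\ell(SS'^{-1})$ is $x\mapsto\tilde h(xC^{-1/2}C'C^{-1/2})$. So
  it suffices to show that $\Psi=D\tilde h-J(\tilde h)$ is nonnegative on
  $(0,\infty)^d$. Put $\tilde u_i=D_i\tilde h$, $x_i=a_i/(1+a_i)$ and
  $y=F^{-1}(\tilde h)$.

  \emph{Differential equations.} The operators $(A\nabla)_{ij}$ generate
  congruences, so they commute with $\varphi\mapsto\tilde\varphi$.
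  Lemma~\ref{lem:h}(i) justifies differentiating under the expectation.
  In particular, $\tilde U=A\nabla\tilde h$ and $D^2\tilde h$ is bounded.
  Also $\tilde u_i>0$, since $U(M)\succ0$ for $M\succ0$ by
  Lemma~\ref{lem:h}(ii). Differentiating the density of $M$ gives
  \[
    \E[M\varphi(M)]=n'A\tilde\varphi+2A(\nabla\tilde\varphi)A
  \]
  for bounded scalar $\varphi$. Evaluate Eq.~\eqref{eq:matrix} at $M$,
  take expectations, and use Eq.~\eqref{eq:equiv} for $\tilde U$. The
  result is
  \[
    2(1+a_i)D_i\tilde u_i+(n'a_i-n)\tilde u_i
    +a_i\sum_{j\neq i}(1+a_j)\frac{\tilde u_i-\tilde u_j}{a_i-a_j}=0 .
  \]
  After division by $1+a_i$, this reads $\tilde L_i\tilde h=0$, where
  \[
    \tilde L_i=2D_i^2-nD_i+\sum_{j\neq i}\frac{a_i}{a_i-a_j}(D_i-D_j)
    +x_i\bigl((m+m'-1)D_i+D\bigr).
  \]
  Apply $D$, and use $Dx_i=x_i(1-x_i)$ and $D\tilde h\geq\tilde u_i$. As
  in Lemma~\ref{lem:key}, we obtain
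  \begin{equation}\label{eq:keyF}
    \tilde L_i\Psi\leq(m+m')\,\tilde u_i
    \left(\frac{\eta(1-\eta)\tilde u_i}{J(\tilde h)}-x_i(1-x_i)\right).
  \end{equation}

  \emph{A bound on $\eta$.} We claim that
  \begin{equation}\label{eq:eta}
    \eta(1-\eta)\leq\sum_ix_i(1-x_i).
  \end{equation}
  Let $W'\sim\calW_d(n',I)$ be independent of $W$, and let
  $\calF_d(n,n')$ be the law of $V=W^{1/2}W'^{-1}W^{1/2}$. This is the
  matrix beta law of the second kind. We use three of its properties
  \cite[Chapter~5]{GN}. The inverse of $V$ has law $\calF_d(n',n)$. The
  leading $k\times k$ block $V_k$ has law $\calF_k(n,n'-d+k)$. The matrix
  $T=V(I+V)^{-1}$ has density proportional to
  \[
    \det(T)^{(n-d-1)/2}\det(I-T)^{(n'-d-1)/2},\qquad 0\prec T\prec I .
  \]

  Let $R=A^{-1/2}W^{1/2}$. Since $W'$ is orthogonally invariant, the
  eigenvalues of $RR^\top W'^{-1}$ have the same law as those of
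  $RW'^{-1}R^\top=A^{-1/2}VA^{-1/2}$. Hence
  $\tilde h(A)=\Pr\{\lambda_\ell(V-A)\leq0\}$. Order the coordinates so
  that $a_1\leq\dots\leq a_d$. We have $V_\ell\sim\calF_\ell(n,m')$. As
  $n,m'>\ell$, the matrix $T_\ell=V_\ell(I+V_\ell)^{-1}$ has a log-concave
  density. With $t=x_1+\dots+x_\ell$, the argument of
  Lemma~\ref{lem:trace} gives
  \[
    1-\tilde h(a)\geq\Pr\{T_\ell\succ\diag(x_1,\dots,x_\ell)\}
    \geq\Pr\{1/(T_\ell^{-1})_{11}>t\}.
  \]
  Here $(T_\ell^{-1})_{11}=1+(V_\ell^{-1})_{11}$ has the law of $1+1/Y$.
  Therefore $\eta\leq\sum_{i\leq\ell}x_i$. Exchanging the two samples
  replaces $a_i$ by $1/a_i$, $\ell$ by $d-\ell+1$, and $Y$ by $1/Y$. So we
  also have $1-\eta\leq\sum_{i\geq\ell}(1-x_i)$.

  Let $\phi(t)=t(1-t)$ for $0\leq t\leq\frac12$, and $\phi(t)=\frac14$ for
  $t>\frac12$. This function is nondecreasing and subadditive. If
  $x_\ell\leq\frac12$, then
  \[
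    \eta(1-\eta)\leq\phi(\eta)\leq\sum_{i\leq\ell}\phi(x_i)
    =\sum_{i\leq\ell}x_i(1-x_i).
  \]
  If $x_\ell>\frac12$, argue in the same way with $1-\eta$ and the numbers
  $1-x_i$ for $i\geq\ell$. This proves Eq.~\eqref{eq:eta}.

  \emph{Induction on $d$.} Suppose that $z$ coordinates tend to $0$, that
  $z'$ tend to $\infty$, and that the others tend to a positive vector
  $b$. In $W-A^{1/2}W'A^{1/2}$, divide the $j$-th row and column by
  $a_j^{1/2}$ whenever $a_j\to\infty$. In the limit, the $z\times z$ block
  is positive definite, the $z'\times z'$ block is negative definite, and
  the block between them is zero. Their Schur complement is a difference
  of independent Wishart matrices with covariances $I$ and $\diag(b)$, and
  with $n-z$ and $n'-z'$ degrees of freedom. As in
  Lemma~\ref{lem:h}(iii), $\tilde h$ and $D\tilde h$ converge to their
  counterparts with parameters
  \[
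    (n-z,\ n'-z',\ d-z-z',\ \ell-z).
  \]
  This change preserves $m$, $m'$ and the condition $n,n'>d$. The limit is
  constant, equal to $0$ or $1$, if the new index is out of range.

  By induction, a negative infimum of $\Psi$ must therefore be attained in
  $(0,\infty)^d$. At such a point $\tilde L_i\Psi\geq0$ for every $i$, as
  in Eq.~\eqref{eq:min}. Then Eq.~\eqref{eq:keyF} gives
  $x_i(1-x_i)J(\tilde h)\leq\eta(1-\eta)\tilde u_i$. Summing and using
  Eq.~\eqref{eq:eta}, we get $J(\tilde h)\leq D\tilde h$, a contradiction.
\end{proof}

It remains to verify the counterexample in Remark~\ref{rem:sharp}. Let
$n=d=2$, $C=I$, $X=\lambda_2(S)$ and $Y\sim\chi^2_1$. The singular values
$t>s>0$ of $G$ have joint density $(t^2-s^2)e^{-(s^2+t^2)/2}$. Hence
$\Pr\{X\leq x\}\sim\sqrt{\pi x/2}$ as $x\to0$, and
$\log\Pr\{X>x\}\sim-x$ as $x\to\infty$. The corresponding expressions for
$Y$ are $\sqrt{2x/\pi}$ and $-x/2$. So $q_Y(p)/q_X(p)$ tends to $\pi^2/4$
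as $p\to0$ and to $2$ as $p\to1$. Since $\pi^2/4>2$, this ratio is not
nondecreasing, and $X\leq_*Y$ fails.

\end{document}
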